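\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\RR\cup\{+\infty\}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\suppp}{\operatorname{supp}^{+}}
\newcommand{\suppm}{\operatorname{supp}^{-}}
\newcommand{\Mnat}{M$^{\natural}$}
\newcommand{\SSQMn}{\mbox{\rm (SSQM$^{\natural}$)}}
\newcommand{\SSQM}{\mbox{\rm (SSQM)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Note on the Minimizer Cut Property of\\ Quasi \Mnat-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota and Shioura showed that semi-strictly quasi \Mnat-convex functions
have a minimizer cut property and that their local minimizers are global.
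We obtain both theorems from one exchange argument, applied to a nearest
point of a level set. The proof uses no induction and no restriction of
the function. It also shows where the required minimizer is: any
minimizer nearest to the endpoint of the steepest descent step will do.
\end{abstract}

\section{Introduction}

This note is concerned with semi-strictly quasi \Mnat-convex functions
\cite{FS05,MS23}, an ordinal generalization of the \Mnat-convex functions
of discrete convex analysis \cite{Mur03}. Their concave counterparts are
also studied under the name of ordinally concave functions
\cite{FKY24,HKYY}.

Put $N=\{1,\dots,n\}$ and $N_0=N\cup\{0\}$. We write $\chi_i$ for the
$i$th unit vector when $i\in N$, and set $\chi_0=0$. The index sets of the
positive and the negative components of $v\in\Z^n$ are denoted by
$\suppp(v)$ and $\suppm(v)$. For $f:\Z^n\to\Rinf$, let $\dom f$ be the set
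on which $f$ is finite. Semi-strict quasi \Mnat-convexity of $f$ means the
following exchange axiom.
\begin{quote}
\textbf{(SSQM$^\natural$)}
For all $u,v\in\dom f$ and $k\in\suppp(u-v)$, there is an
$r\in\suppm(u-v)\cup\{0\}$ for which at least one of the following holds:
\begin{align}
& f(u-\chi_k+\chi_r)<f(u), \label{A}\\
& f(v+\chi_k-\chi_r)<f(v), \label{B}\\
& f(u-\chi_k+\chi_r)=f(u)\ \text{ and }\ f(v+\chi_k-\chi_r)=f(v). \label{C}
\end{align}
\end{quote}

The main theorem of Murota and Shioura \cite[Theorem 2.9]{MS23} is the
minimizer cut property for this class. If $-\chi_i+\chi_j$ is a steepest
descent direction at a non-minimizer $x$, then a single minimizer lies
below $x$ in coordinate $i$ (if $i\neq0$) and above $x$ in coordinate $j$
(if $j\neq0$). Their proof has three parts.
\begin{itemize}
\item Local optimality implies global optimality, by induction on a pair
of parameters \cite[Lemma 2.4]{MS23}. This ensures that the step is a
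descent.
\item Each inequality alone is satisfied by some minimizer. This is a
four-part theorem \cite[Theorem 3.1]{MS23}, proved by taking a minimizer
that is extreme in the coordinate concerned.
\item To get both inequalities at once, $f$ is restricted to a half-space.
The restriction inherits the axiom, and the four-part theorem is applied
again.
\end{itemize}

Our aim is to replace all three parts by one short lemma
(Lemma~\ref{lem}). We take a minimizer \emph{nearest to
$y=x-\chi_i+\chi_j$}. This choice favors no coordinate and no sign, so the
same minimizer satisfies both inequalities and nothing has to be combined.
The optimality condition is the case $y=x$ of the same lemma.

The exchange step inside the lemma is not new. It is the one in
\cite{MS23}, and goes back to Shioura's proof for M-convex functions
\cite{Shi98}. Choosing a closest solution is also a familiar device in
exchange arguments: it is implicit in the induction of
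\cite[Lemma 2.4]{MS23}, and minimizers nearest to $x$ are the subject of
\cite{MiS21,Shi22}. The contribution here is the observation that, once
distance is measured from $y$, this one step is the entire proof.

\section{Properties of Minimizers of Quasi \Mnat-convex Functions}

Throughout, ``nearest'' refers to the L$_1$-distance. Distances in $\Z^n$
are nonnegative integers, so every nonempty subset of $\Z^n$, bounded or
not, contains a point nearest to a given integer vector.

\subsection{Optimality Condition}

For M-convex and \Mnat-convex functions, global minimality can be tested
locally \cite{Mur03}. The test remains valid under \SSQMn. The existence
of a minimizer is not assumed.

\begin{theorem}[{\cite[Theorem 2.3]{MS23}}]\label{opt}
Suppose that $f:\Z^n\to\Rinf$ satisfies \SSQMn, and let $x\in\dom f$. Then
$x\in\arg\min f$ if and only if
\begin{equation}\label{loc}
f(x-\chi_p+\chi_q)\ge f(x)\qquad(p,q\in N_0).
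\end{equation}
\end{theorem}

\subsection{Minimizer Cut Property}

The cut property was proved for M-convex functions in
\cite[Theorem 2.2]{Shi98} and for their quasi-convex version in
\cite[Theorem 4.3]{MS03}. The next statement is \cite[Theorem 2.9]{MS23},
with ``some minimizer'' strengthened to ``every minimizer nearest
to~$y$.''

\begin{theorem}\label{cut}
Suppose that $f:\Z^n\to\Rinf$ satisfies {\SSQMn} and has a minimizer, and
let $x\in\dom f\setminus\arg\min f$. Let $(i,j)$ minimize
$f(x-\chi_i+\chi_j)$ among the pairs of distinct elements of $N_0$, and
put $y=x-\chi_i+\chi_j$. Then every minimizer $z$ of $f$ nearest to $y$
satisfies
\begin{equation}\label{cutineq}
z(i)\le x(i)-1\quad(\text{if } i\neq0),\qquad
z(j)\ge x(j)+1\quad(\text{if } j\neq0).
\end{equation}
In particular, some minimizer satisfies \eqref{cutineq}.
\end{theorem}

Both theorems are proved in Section~\ref{proofs}.

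\begin{example}\rm
Distance cannot be measured from $x$ in place of $y$. Following
\cite[Example 2.13]{MS23}, take the \Mnat-convex function $f(w)=2-w(1)$
with $\dom f=\{0,1,2\}\times\{0,1\}$. At $x=(0,1)$ we may choose
$(i,j)=(2,1)$, which gives $y=(1,0)$. The minimizer nearest to $x$ is
$(2,1)$, and it violates \eqref{cutineq}. The minimizer nearest to $y$ is
$(2,0)$, and it satisfies \eqref{cutineq}. \qed
\end{example}

\section{Proofs}\label{proofs}

The two theorems are read off from the following lemma.

\begin{lemma}\label{lem}
Suppose that $f$ satisfies \SSQMn. Let $y\in\dom f$ and $c\in\RR$, and let
$z$ be a point of $S=\{w\in\Z^n\mid f(w)\le c\}$ nearest to $y$. For each
$k\in N$ the following hold.
\begin{enumerate}
\item[\rm(i)] If $f(y-\chi_k+\chi_r)\ge f(y)$ for all $r\in N_0$, then
$z(k)\ge y(k)$.
\item[\rm(ii)] If $f(y+\chi_k-\chi_r)\ge f(y)$ for all $r\in N_0$, then
$z(k)\le y(k)$.
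\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{opt}]
A minimizer clearly satisfies \eqref{loc}. Conversely, assume \eqref{loc},
take any $w\in\dom f$, and apply the lemma with $y=x$ and $c=f(w)$. Both
(i) and (ii) apply to every $k$. Hence $x=z\in S$, that is,
$f(x)\le f(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cut}]
Theorem~\ref{opt} gives $f(y)<f(x)$. Thus $f(y)\le f(x-\chi_p+\chi_q)$ for
all $p,q\in N_0$, distinct or not. Apply the lemma with $c=\min f$. Since
\[
y-\chi_j+\chi_r=x-\chi_i+\chi_r,\qquad
y+\chi_i-\chi_r=x-\chi_r+\chi_j,
\]
part (i) gives $z(j)\ge y(j)=x(j)+1$ if $j\ne0$, and part (ii) gives
$z(i)\le y(i)=x(i)-1$ if $i\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem}]
(i) Suppose that $z(k)<y(k)$, and take $r$ from {\SSQMn} with
$(u,v)=(y,z)$. The hypothesis rules out \eqref{A}, so
$z'=z+\chi_k-\chi_r$ satisfies $f(z')\le f(z)$ and lies in $S$. But
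$z(k)<y(k)$, and either $r=0$ or $z(r)>y(r)$. So $z'$ is strictly nearer
to $y$ than $z$ is, a contradiction.

(ii) If $z(k)>y(k)$, take $(u,v)=(z,y)$ instead. Now \eqref{B} is ruled
out, and $z-\chi_k+\chi_r$ is a point of $S$ strictly nearer to $y$.
\end{proof}

This completes the proofs of both theorems. The rest of the note records
further uses of the same choice.

\section{Concluding Remarks}

\subsection{Variants of the Minimizer Cut Property}

The four-part theorem \cite[Theorem 3.1]{MS23} was not needed above, but
it too follows from Lemma~\ref{lem} with $c=\min f$. Let $x\in\dom f$ and
$i\in N_0$, and suppose that $j\in N$ attains
$\min_{r\in N_0}f(x-\chi_i+\chi_r)$. Comparison with $r=i$ shows that
$y=x-\chi_i+\chi_j$ lies in $\dom f$. Lemma~\ref{lem}\,(i) then gives a
minimizer $z$ with $z(j)\ge y(j)$. This is part (i) of that theorem when
$i\neq0$ and part (iii) when $i=0$. Parts (ii) and (iv) follow in the same
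way from Lemma~\ref{lem}\,(ii).

\subsection{The Case of Quasi M-convex Functions}\label{quasiM}

Semi-strictly quasi M-convex functions \cite{MS03} are defined by the
axiom \SSQM, which is {\SSQMn} with the choice $r=0$ forbidden. Under
\SSQM, Section~\ref{proofs} remains valid word for word with $N$ in place
of $N_0$. This recovers the optimality condition and the cut property for
that class \cite[Theorems 4.2 and 4.3]{MS03}. Measuring distance from $y$
also shortens the proof of its geodesic property, as the Appendix shows.

\appendix
\section{Appendix: Geodesic Property of Quasi M-convex Functions}

Let $\mu(x)$ be the L$_1$-distance from $x$ to $\arg\min f$, and let
$M(x)$ be the set of minimizers at that distance from $x$. The proof of
the next theorem in \cite{MS23}, adapted from \cite{MiS21}, makes two
successive extremal choices. We keep its exchange steps and make only one
choice.

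\begin{theorem}[{\cite[Theorem A.5]{MS23}}]
Suppose that $f$ satisfies {\SSQM} and has a minimizer, and let
$x\in\dom f\setminus\arg\min f$. Let $(i,j)$ minimize $f(x-\chi_i+\chi_j)$
among the pairs of distinct elements of $N$, and put
\[
y=x-\chi_i+\chi_j,\qquad
M'=\{z\in M(x)\mid z(i)\le y(i),\ z(j)\ge y(j)\}.
\]
Then $M'\neq\emptyset$, $\mu(y)=\mu(x)-2$, and $M(y)=M'$.
\end{theorem}

\begin{proof}
By Section~\ref{quasiM} we have $f(y)<f(x)$, and hence
$f(y)\le f(x-\chi_p+\chi_q)$ for all $p,q\in N$. Let $z$ be a point of
$M(x)$ nearest to $y$. We claim that $z\in M'$.

Suppose that $z(j)<y(j)$, and take $r$ from {\SSQM} with
$(u,v,k)=(y,z,j)$. The choice of $y$ rules out \eqref{A}, and the
minimality of $f(z)$ rules out \eqref{B}. By \eqref{C}, the vector
$z'=z+\chi_j-\chi_r$ is a minimizer and $f(x-\chi_i+\chi_r)=f(y)<f(x)$, so
that $r\neq i$. Since also $r\neq j$, we have $z(r)>y(r)=x(r)$. Hence
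$\|z'-x\|_1\le\|z-x\|_1$, and $z'$ is a point of $M(x)$ strictly nearer to
$y$, a contradiction. If $z(i)>y(i)$, then $(u,v,k)=(z,y,i)$ likewise
gives $r\notin\{i,j\}$ with $z(r)<y(r)=x(r)$, and $z-\chi_i+\chi_r$ yields
the same contradiction. This proves the claim.

Every minimizer $w$ satisfies
\[
\|w-y\|_1\ \ge\ \|w-x\|_1-2\ \ge\ \mu(x)-2.
\]
The first inequality is tight exactly when $w(i)\le y(i)$ and
$w(j)\ge y(j)$, and the second exactly when $w\in M(x)$. As
$M'\ne\emptyset$, it follows that $\mu(y)=\mu(x)-2$ and $M(y)=M'$.
\end{proof}

\end{document}
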